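# The strong H-infinity norm of delay differential algebraic equations without index or strong stability assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strongly exponentially stable delay differential algebraic equations (DDAEs) of index one, Gumussoy and Michiels showed that the strong H-infinity norm is the maximum of the nominal norm and an asymptotic term, and that it is continuous in the delays. We treat all regular linear DDAEs with constant coefficients and finitely many constant positive delays. Their high frequency behavior is described by a number $\gamma$ and an open convex polyhedral cone of delays, possibly empty. Both are determined by the system matrices alone. Outside the cone the strong norm is infinite. Inside it, the strong norm is the maximum of the nominal norm, $\gamma$, and local gains at the zeros of the reduced denominator in the closed right half plane. At delays in the cone without such zeros, the strong norm is finite, continuous and given by the first two terms, even if root chains approach the imaginary axis. On the whole set where it is finite, the two-term formula holds outside a set of codimension one, and continuity holds outside a set of codimension two. Both codimensions are sharp. We also give a system of index one, with all roots in the open left half plane, for which the original formula fails for almost all delays.

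## 1. Introduction

Robustness and performance specifications in control are commonly expressed as bounds on $\mathcal H_\infty$ norms. For a time-delay system such a bound is only useful if it survives small errors in the delays. This motivates the *strong* $\mathcal H_\infty$ norm, the upper limit of the $\mathcal H_\infty$ norm under vanishing delay perturbations.

We study this quantity for the DDAE

$$
E\dot x(t)=A_0x(t)+\sum_{i=1}^m A_ix(t-\tau_i)+Bw(t),\qquad y(t)=Cx(t), \tag{1.1}
$$

with real matrices, positive delays $\tau=(\tau_1,\dots,\tau_m)$ and transfer function $T(\lambda,\tau)$. Let the columns of $U$ and $V$ be bases of the left and right null spaces of the square matrix $E$. Gumussoy and Michiels [7] assume that

- (H1) $U^TA_0V$ is nonsingular, so that the index is at most one;
- (H2) the system is strongly exponentially stable, that is, exponentially stable for all delays near $\tau$.

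Their main result [7, Theorem 4.5] states that the strong norm is then continuous in $\tau$ and satisfies

$$
|||T(\cdot,\tau)|||_\infty=\max\Big(\|T(\cdot,\tau)\|_\infty,\ \max_{|z_1|=\dots=|z_m|=1}\|R_a(z)\|\Big), \tag{1.2}
$$

where $R_a(z)=-CV\big(U^TA_0V+\sum_iU^TA_iVz_i\big)^{-1}U^TB$.

In this work both hypotheses are removed. We only require that the characteristic determinant is not the zero polynomial. Theorem 4.5 gives a formula for the strong norm in this generality, together with sharp bounds on the size of its set of discontinuities. Three new effects appear. The asymptotic term in (1.2) has to be replaced, finiteness can be confined to a cone of delays, and cancelled roots on the imaginary axis contribute a third term. The theorem of [7] is recovered in Section 5.

Formula (1.2) was extended to systems with uncertain coefficients in [1], and a strong $\mathcal H_2$ norm is studied in [6, 15]. These works concern strongly stable systems of index at most one. Strong stability is treated in [9] and, for dependent delays, in [12], while [8] addresses the stability of DDAEs of higher index. Neutral systems whose root chains approach the imaginary axis violate (H2), but may still have a finite $\mathcal H_\infty$ norm. Criteria for this were obtained in [14, 4, 13] for commensurate delays, from asymptotic expansions of the chains. The strong norm involves incommensurate delays as soon as $m\ge2$. We therefore use an extension theorem for holomorphic functions of two variables in place of such expansions. The classical tools are credited where they are stated.

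Section 2 contains motivating examples and Section 3 the preliminaries. The main theorem is proved in Section 4. The evaluation of its ingredients is discussed in Section 5, and the examples are worked out in Section 6. Section 7 concludes. Technical lemmas are collected in Appendix A.

### Notations

| Symbol | Meaning |
|---|---|
| $j$ | imaginary unit |
| $\mathbb R_0^+$ | strictly positive real numbers |
| $\mathbb C_+,\ \overline{\mathbb C}_+$ | open and closed right half plane |
| $\mathbb C_+^\Omega$ | $\{\lambda\in\mathbb C_+:\lvert\lambda\rvert>\Omega\}$ |
| $\mathbb T^m$ | $\{\zeta\in\mathbb C^m:\lvert\zeta_1\rvert=\dots=\lvert\zeta_m\rvert=1\}$ |
| $\lVert\cdot\rVert$ | Euclidean norm, or largest singular value |
| $\mathcal B(\tau,\epsilon)$ | open ball in $\mathbb R^m$, small enough to lie in $(\mathbb R_0^+)^m$ |
| $z^\beta$ | $z_1^{\beta_1}\cdots z_m^{\beta_m}$ |
| $\zeta e^{-sr}$ | $(\zeta_1e^{-sr_1},\dots,\zeta_me^{-sr_m})$ |

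A set of delays has *dimension at most $k$* if it is covered by countably many $C^1$ submanifolds of dimension at most $k$. For $k<0$ this means that it is empty.

## 2. Motivating examples

Every real rational matrix function $P/q$ of $\lambda$ and $z_i=e^{-\lambda\tau_i}$ arises from a system (1.1). To see this, introduce a variable $v$ with $qv=w$, and add slack variables for the terms $\lambda^kz^\beta v$. Each of them is defined from an earlier one by one differentiation or one delay. The output $y=Pv$ is a linear combination of these variables. The following systems fall outside (H1) and (H2).

**Example 2.1.** The equations

$$
0=-x_1(t-\tau_1)+\tfrac12x_1(t-\tau_2)+x_2(t-\tau_1),\qquad 0=-x_2(t)+w(t),\qquad y=x_1
$$

violate (H1). For $\tau_1=\tau_2$ there are no characteristic roots and $T\equiv2$. Nevertheless the strong norm is infinite at these delays.

**Example 2.2.** Consider

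$$
\ddot v+2\dot v+2v=\tfrac12\ddot v(t-\tau_1)+\tfrac12\ddot v(t-\tau_2)+w,\qquad \ddot y+2\dot y+2y=v .
$$

With $\ddot v$ as a slack variable, (H1) holds and $R_a=0$. For all delays the characteristic roots lie in the open left half plane, but (H2) fails. We shall see that (1.2) is false for almost all $\tau$.

**Example 2.3.** Let $f_i=(1-e^{-\lambda\tau_i})/\lambda-1$ and

$$
T(\lambda,\tau)=\frac{f_1^2}{20\lambda+f_1^2+f_2^2}.
$$

At $\tau=(1,1)$ a zero of the denominator at $\lambda=0$ is cancelled by the numerator. The strong norm is finite near this point, but discontinuous at it.

## 3. Preliminaries

### Assumptions

The only standing assumption is regularity.

**Assumption 3.1.** The polynomial $\Delta(\lambda,z)=\det\big(\lambda E-A_0-\sum_{i}A_iz_i\big)$ is not identically zero.

Without it the transfer function is not defined for any delays.

### Transfer functions

Write

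$$
R(\lambda,z):=C\Big(\lambda E-A_0-\sum_{i=1}^mA_iz_i\Big)^{-1}B=\frac{P(\lambda,z)}{q(\lambda,z)},
$$

where $q$ and the entries of $P$ are real polynomials with no nonconstant factor common to all of them. Then $q$ divides $\Delta$, and

$$
\mathcal V:=\{(\lambda,z)\in\mathbb C^{1+m}:P=0,\ q=0\}\ \text{ has complex dimension at most } m-1. \tag{3.1}
$$

Let $d$ be the degree of $q$ in $\lambda$. We expand

$$
P=\sum_{\beta\in S}P_\beta(\lambda)z^\beta,\qquad q=\sum_{\beta\in S}q_\beta(\lambda)z^\beta,
$$

where $S$ is the finite set of exponents with $(P_\beta,q_\beta)\not\equiv0$. For $\alpha\in S$ we put

$$
\begin{aligned}
K_\alpha&=\{\tau\in(\mathbb R_0^+)^m:\ \langle\beta-\alpha,\tau\rangle>0\ \text{ for all }\beta\in S\setminus\{\alpha\}\},\\
D_\alpha&=\{\zeta e^{-u}:\zeta\in\mathbb T^m,\ u\in K_\alpha\}\\
&=\{z:\ 0<|z_i|<1\text{ for all }i,\ \ |z^\beta|<|z^\alpha|\text{ for all }\beta\in S\setminus\{\alpha\}\}.
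\end{aligned}
$$

The cones $K_\alpha$ are open, convex and disjoint. Every rationally independent $\tau$ belongs to one of them.

Let $\kappa\geq 0$ be the largest integer for which

$$
\hat P(\lambda,\tau)=\lambda^{-\kappa}P(\lambda,e^{-\lambda\tau}),\qquad \hat q(\lambda,\tau)=\lambda^{-\kappa}q(\lambda,e^{-\lambda\tau})
$$

are both entire in $(\lambda,\tau)$. The transfer function is $T=\hat P/\hat q$, and we call $\hat q$ the *reduced denominator*. Its zeros are characteristic roots of (1.1). We have $\hat q(\cdot,\tau)\not\equiv0$ if the numbers $\langle\beta,\tau\rangle$, $\beta\in S$, are distinct, and also if $\tau\in K_\alpha$ and $q_\alpha\not\equiv0$.

*All suprema and limits of $T$ are taken over points where $\hat q\ne0$.* For $\hat q(\cdot,\tau)\not\equiv0$ we define

$$
\|T(\cdot,\tau)\|_\infty=\sup_{\lambda\in\mathbb C_+}\|T(\lambda,\tau)\|\in[0,\infty].
$$

This function of $\tau$ is lower semicontinuous. When it is finite, it equals the supremum over the imaginary axis, by the Phragmén–Lindelöf principle.

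## 4. The strong H-infinity norm of regular time-delay systems

We recall the strong norm from [7] and introduce two localized versions of it.

**Definition 4.1.** For $\tau\in(\mathbb R_0^+)^m$ and $\lambda_0\in\overline{\mathbb C}_+$, let

$$
\begin{aligned}
|||T(\cdot,\tau)|||_\infty&=\lim_{\epsilon\to0+}\sup\{\|T(\lambda,r)\|:\ r\in\mathcal B(\tau,\epsilon),\ \lambda\in\mathbb C_+\},\\
\rho(\lambda_0,\tau)&=\lim_{\epsilon\to0+}\sup\{\|T(\lambda,r)\|:\ r\in\mathcal B(\tau,\epsilon),\ \lambda\in\mathbb C_+,\ |\lambda-\lambda_0|<\epsilon\},\\
\rho_\infty(\tau)&=\lim_{\epsilon\to0+}\sup\{\|T(\lambda,r)\|:\ r\in\mathcal B(\tau,\epsilon),\ \lambda\in\mathbb C_+^{1/\epsilon}\}.
\end{aligned}
$$

The main task is to determine $\rho_\infty$. For large $|\omega|$ let

$$
g(\omega)=\sup\{\|R(j\omega,\zeta)\|:\ \zeta\in\mathbb T^m,\ q(j\omega,\zeta)\ne0\}.
$$

This function is even and semialgebraic. Hence, for large $\omega$, it is either identically infinite, or finite and monotone.

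**Definition 4.2.** The *asymptotic gain* is $\gamma=\lim_{\omega\to\infty}g(\omega)\in[0,\infty]$. An exponent $\alpha\in S$ is *dominant* if $K_\alpha\neq\emptyset$, $q_\alpha\not\equiv0$, and $q(j\omega,\cdot)$ has no zeros in $D_\alpha$ for all sufficiently large $|\omega|$.

Neither notion involves the values of the delays. In (1.2) the high frequency limit is taken before the maximum over the torus, whereas in $\gamma$ it is taken afterwards. Dominance allows zeros of $q(j\omega,\cdot)$ to approach the torus, or to lie on it.

**Proposition 4.3.** *If $\gamma<\infty$, then at most one exponent is dominant.*

*Proof.* Fix $i\in\{1,\dots,m\}$. By (3.1), the projection of $\mathcal V$ along the $z_i$-axis lies in the zero set of a nonzero polynomial in the other $m$ variables. Such a polynomial cannot vanish on a product of infinite sets. Thus there are arbitrarily large $\omega$ and circles $\Gamma\subset\mathbb T^m$, along which only $z_i$ varies, such that $\{j\omega\}\times\Gamma$ misses $\mathcal V$.

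For large $\omega$ we have $g(\omega)<\infty$, and by continuity $\|P\|\le g(\omega)|q|$ on $\{j\omega\}\times\mathbb T^m$. Therefore $q(j\omega,\cdot)$ has no zero on $\Gamma$.

Let $\alpha$ be dominant and $u\in K_\alpha$. If $\omega$ was taken large enough, $q(j\omega,\cdot)$ has no zero on any of the circles $e^{-xu}\Gamma$, $x\ge0$. Its winding number along them is thus constant. For large $x$ the term $q_\alpha(j\omega)z^\alpha$ exceeds the sum of the others in modulus, so the winding number along $\Gamma$ is $\alpha_i$. Hence all dominant exponents have the same $i$th component. ∎

We can now define

$$
K=\begin{cases}K_\alpha&\text{if }\gamma<\infty\text{ and }\alpha\text{ is dominant},\\ \emptyset&\text{if }\gamma=\infty\text{ or no exponent is dominant}.\end{cases}
$$

**Proposition 4.4.** *We have $\rho_\infty(\tau)=\gamma$ for $\tau\in K$, and $\rho_\infty(\tau)=\infty$ for $\tau\notin K$.*

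*Proof. Step 1: $\rho_\infty\ge\gamma$ for all delays.* Given $\omega>0$ and $\zeta\in\mathbb T^m$, there is an $r$ with $e^{-j\omega r}=\zeta$ and $\max_i|r_i-\tau_i|\le\pi/\omega$. If $q(j\omega,\zeta)\neq0$, then $T(x+j\omega,r)\to R(j\omega,\zeta)$ as $x\to0+$. Take the supremum over $\zeta$ and let $\omega\to\infty$.

*Step 2: bounds on $D_\alpha$.* Let $\tau\in K=K_\alpha$ and $\gamma<\xi'<\xi$. Choose $\Omega_0$ such that, for $|\omega|\ge\Omega_0$, we have $g(\omega)\le\xi'$, $q_\alpha(j\omega)\ne0$, and $q(j\omega,\cdot)\neq0$ on $D_\alpha$. For such $\omega$, an integer vector $k\in K_\alpha$ and $\zeta\in\mathbb T^m$, consider the polynomials

$$
\tilde P(t)=\sum_\beta P_\beta(j\omega)\zeta^\beta t^{\langle\beta-\alpha,k\rangle},\qquad \tilde q(t)=\sum_\beta q_\beta(j\omega)\zeta^\beta t^{\langle\beta-\alpha,k\rangle}.
$$

The second has no zeros for $|t|<1$, and $\|\tilde P\|\le\xi'|\tilde q|$ for $|t|=1$. So $\tilde P/\tilde q$ has no poles in the closed unit disc, and the inequality extends to the disc by the maximum principle. The points $\zeta e^{-xk}$, with $x>0$ and $k,\zeta$ as above, are dense in $D_\alpha$. Hence

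$$
\|P(j\omega,z)\|\le\xi'|q(j\omega,z)|<\xi|q(j\omega,z)|,\qquad z\in D_\alpha,\quad |\omega|\ge\Omega_0. \tag{4.1}
$$

Now fix $k$ such that the numbers $\langle\beta-\alpha,k\rangle$ are distinct, and let $N$ be the largest of them. Factoring $\tilde q$ shows that $|\tilde q|\le2^N|q_\alpha(j\omega)|$ on the unit circle. By Cauchy's estimates, the rational functions $q_\beta/q_\alpha$ and $P_\beta/q_\alpha$ are bounded for $\lambda=j\omega$, $|\omega|\geq\Omega_0$. They are therefore proper. Evaluation at $t=0$ gives $\|(P_\alpha/q_\alpha)(\infty)\|\le\xi'$.

Let $\mathcal B$ be a ball around $\tau$ with closure in $K_\alpha$. Dividing $P$ and $q$ by $q_\alpha(\lambda)z^\alpha$, we find $X>0$ and $\Omega_1\ge\Omega_0$ such that

$$
\|P(\lambda,\zeta e^{-sr})\|<\xi|q(\lambda,\zeta e^{-sr})| \tag{4.2}
$$

for all complex $\lambda,s$ with $|\lambda|\ge\Omega_1$ and $\Re s\ge X/2$, all $\zeta\in\mathbb T^m$ and all $r\in\mathcal B$. In particular, $\|T(\lambda,r)\|<\xi$ if $|\lambda|\ge\Omega_1$ and $\Re\lambda\ge X/2$.

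*Step 3: the strip next to the imaginary axis.* Let $r\in\mathcal B$ and $\lambda=x+j\omega$, with $0<x<X/2$ and $|\omega|\ge\Omega_1+2X$. For complex vectors $a,b$ of norm at most one, put

$$
F(t,p)=(\xi q-a^*Pb)\big(j\omega-2jXp,\ e^{-j\omega r-X(1-t)r}\big).
$$

By (4.1), $F\ne0$ for $|t|<1$, $p\in[-1,1]$. By (4.2), $F\neq0$ for $|t|\le1/2$, $|p|\le1$. Lemma A.1 shows that $F\ne0$ at

$$
t=1-\frac xX,\qquad p=\frac{jx}{2X}. \tag{4.3}
$$

This says that $(\xi q-a^*Pb)(\lambda,e^{-\lambda r})\ne0$. As $a$ and $b$ vary, $a^*Pb$ fills the closed disc of radius $\|P\|$. Thus $\|T(\lambda,r)\|<\xi$. Together with Step 2 this gives $\rho_\infty(\tau)\le\xi$, and hence $\rho_\infty(\tau)=\gamma$.

*Step 4: $\rho_\infty(\tau)<\infty$ implies $\tau\in K$.* Suppose that $T$ is bounded on $\mathbb C_+^\Omega\times\mathcal B$ for some ball $\mathcal B$ around $\tau$. Then $\gamma<\infty$ by Step 1. Let $u\in\mathcal B$ be rationally independent, with $u\in K_\alpha$. We claim that $\alpha$ is dominant.

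Choose a ball $\mathcal B'\subset\mathcal B$ around $u$ on which the numbers $\langle\beta,r\rangle$, $\beta\in S$, remain distinct. By Lemma A.2,

$$
q(\lambda,e^{-\lambda r})\neq0,\qquad \lambda\in\mathbb C_+^\Omega,\quad r\in\mathcal B'. \tag{4.4}
$$

By Lemma A.3, $\deg q_\alpha=d$. Hence there are $Y,\Omega_1>0$ such that, for $z$ with nonzero components,

$$
q(\lambda,z)\ne0\quad\text{if }|\lambda|\ge\Omega_1\text{ and }|z^{\beta-\alpha}|\le e^{-Y}\text{ for all }\beta\in S\setminus\{\alpha\}. \tag{4.5}
$$

Fix $X>0$ with $X\langle\beta-\alpha,u\rangle\ge2Y+2$ for these $\beta$. Given a large $\omega$ and $\zeta\in\mathbb T^m$, choose $r^0$ with $e^{-j\omega r^0}=\zeta$ and $\max_i|r^0_i-u_i|\le\pi/\omega$. This time we put

$$
F(t,p)=q(\lambda,e^{-\lambda r}),\qquad \lambda=j\omega+2jXp+X(1-t),\qquad r=r^0-\frac{2Xp}{\omega}\,u .
$$

For $|t|,|p|\le1$, and uniformly in $\zeta$, we have

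$$
r=u+O(1/\omega),\qquad \lambda r=j\omega r^0+X(1-t)u+O(1/\omega).
$$

So the following holds for all $\omega$ above a threshold independent of $\zeta$. If $|t|<1$ and $p\in[-1,1]$, then $\lambda\in\mathbb C_+^\Omega$ and $r\in\mathcal B'$, and $F\neq0$ by (4.4). If $|t|\le1/2$ and $|p|\le1$, then $F\ne0$ by (4.5).

By Lemma A.1, $F\neq0$ at the point (4.3) for $0<x<X/2$. At that point $\lambda=j\omega$ and $\lambda r=j\omega r^0+xu$. Therefore

$$
q(j\omega,\zeta e^{-xu})\ne0 .
$$

For $x\ge X/2$ the same follows from (4.5). By Lemma A.4, $q(j\omega,\cdot)$ has no zeros in $D_\alpha$. Negative $\omega$ are covered by conjugation, and the claim is proved.

Thus all rationally independent points of $\mathcal B$ lie in $K$, so that $\mathcal B\subset\overline K$. Since $K$ is open and convex, $\tau\in K$. ∎

We now state the main theorem. Let $Z(\tau)$ be the set of zeros of $\hat q(\cdot,\tau)$ in $\overline{\mathbb C}_+$, and let $\mathcal F$ be the open set of delays at which the strong norm is finite.

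**Theorem 4.5.** *Let the system (1.1) satisfy Assumption 3.1.*

1. *If $\tau\notin K$, then $|||T(\cdot,\tau)|||_\infty=\infty$. If $\tau\in K$, then*
$$
|||T(\cdot,\tau)|||_\infty=\max\Big(\|T(\cdot,\tau)\|_\infty,\ \gamma,\ \sup_{\lambda_0\in Z(\tau)}\rho(\lambda_0,\tau)\Big). \tag{4.6}
$$
*The last term is absent if $Z(\tau)=\emptyset$, and infinite if $Z(\tau)$ meets $\mathbb C_+$.*

2. *If $\tau\in K$ and $Z(\tau)=\emptyset$, then the strong norm is finite and continuous at $\tau$, and*
$$
|||T(\cdot,\tau)|||_\infty=\max\big(\|T(\cdot,\tau)\|_\infty,\ \gamma\big). \tag{4.7}
$$

3. *On $\mathcal F$, formula (4.7) holds outside a set of dimension at most $m-1$, and the strong norm is continuous at all points outside a set of dimension at most $m-2$. In particular, for one delay it is continuous on all of $\mathcal F$. There are systems attaining the first bound for every $m\ge1$, and the second for every $m\ge2$.*

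*Proof. Assertion 1.* The strong norm is at least $\rho_\infty(\tau)$, $\|T(\cdot,\tau)\|_\infty$ and every $\rho(\lambda_0,\tau)$. By Proposition 4.4, this settles the case $\tau\notin K$ and gives "$\ge$" in (4.6).

Let $\tau\in K$, and let $\xi$ exceed the right-hand side of (4.6). By Proposition 4.4 there is an $\Omega$ such that $\|T(\lambda,r)\|<\xi$ for $\lambda\in\mathbb C_+^\Omega$ and $r$ near $\tau$. For $\lambda_0\in\overline{\mathbb C}_+\setminus Z(\tau)$ we have $\rho(\lambda_0,\tau)=\|T(\lambda_0,\tau)\|\le\|T(\cdot,\tau)\|_\infty$. Thus $\rho(\lambda_0,\tau)<\xi$ at every point of the compact half disc $\Re\lambda_0\ge0$, $|\lambda_0|\le\Omega$. A finite covering gives $|||T(\cdot,\tau)|||_\infty\le\xi$. The statement on zeros in $\mathbb C_+$ is Lemma A.2.

*Assertion 2.* Formula (4.7) is a special case of (4.6). Its right-hand side is finite, because $\gamma<\infty$ and $T(\cdot,\tau)$ is bounded on some $\mathbb C_+^\Omega$ and continuous on the remaining closed half disc. The strong norm is upper semicontinuous by definition. On $K$ it is bounded below by the right-hand side of (4.7), which is lower semicontinuous. The two agree at $\tau$, so the strong norm is continuous there.

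*Assertion 3.* Assume $\mathcal F\ne\emptyset$, so that $\gamma<\infty$. For large integers $k$ and $\tau\in\mathcal F$, let

$$
\chi_k(\omega)=\max\big(0,\min(1,k+1-|\omega|)\big),\qquad N_k(\tau)=\sup_{\omega\in\mathbb R}\chi_k(\omega)\|T(j\omega,\tau)\|.
$$

The function $N_k$ is locally bounded and lower semicontinuous. Let $N_k^*$ be its upper semicontinuous envelope, and let $\gamma_k=\sup_{\omega\ge k}g(\omega)$. From $N_k\le\|T\|_\infty\le\max(N_k,\gamma_k)$ and Assertion 1 we obtain

$$
\max(N_k^*,\gamma)\le|||T|||_\infty\le\max(N_k^*,\gamma_k).
$$

Since $\gamma_k\to\gamma$, the strong norm is the uniform limit of $\max(N_k^*,\gamma)$. Hence (4.7) holds where all $N_k$ are continuous, and the strong norm is continuous where all $N_k^*$ are. It suffices to bound the dimensions of the two discontinuity sets for one $k$, on one bounded open box $Q$ with $\overline Q\subset\mathcal F$.

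On $Q$ the function $N_k$ is globally subanalytic, because it is defined by a supremum from analytic functions restricted to a compact box. We use the following standard facts about globally subanalytic sets and functions [11].

- A function on $Q$ is continuous off a relatively closed subanalytic set $\Sigma$ of dimension at most $m-1$.
- Such a set $\Sigma$ is a $C^1$ hypersurface near each of its points, except on a subset $\Sigma_1$ of dimension at most $m-2$.
- A nonempty set $G$ satisfies $\dim(\overline G\setminus G)<\dim G$.
- The points over which a set of dimension $n$ has an infinite fiber under a projection form a set of dimension at most $n-1$.

Choose $\Sigma$ for $N_k$. This already proves the bound $m-1$.

Let $G$ be the graph of $N_k$ over $Q\setminus\Sigma$, and let $\Lambda(\tau)=\{\ell:(\tau,\ell)\in\overline G\}$. As $N_k$ is lower semicontinuous and $Q\setminus\Sigma$ is dense, $N_k^*(\tau)=\max\Lambda(\tau)$. Since $\overline G$ is compact, $N_k^*$ is continuous wherever $\Lambda$ is a singleton. Moreover $\dim(\overline G\setminus G)\le m-1$, so the set $\Sigma_2\subset\Sigma$ on which $\Lambda$ is infinite has dimension at most $m-2$. It remains to show that $\Lambda(\tau)$ is a singleton for $\tau\in\Sigma\setminus(\Sigma_1\cup\Sigma_2)$.

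Such a point has arbitrarily small neighborhoods that $\Sigma$ cuts into two connected sides. The limit values of $N_k$ at $\tau$ from one side form an interval contained in the finite set $\Lambda(\tau)$. Hence there are one-sided limits $\ell_\pm$, and $\Lambda(\tau)=\{\ell_+,\ell_-\}$. For a suitably oriented vector $v$ transversal to $\Sigma$,

$$
\ell_\pm=\lim_{t\to0\pm}N_k(\tau+tv)=\sup\{\chi_k(\omega_0)\|L\|:\ \omega_0\in\mathbb R,\ L\in\mathcal C_\pm(\omega_0)\}.
$$

Here $\mathcal C_\pm(\omega_0)$ is the set of limit points of $T(j\omega,\tau+tv)$ as $\omega\to\omega_0$ and $t\to0\pm$. For small real $t$, Assertion 1 shows that $\hat q(\cdot,\tau+tv)$ has no zeros in $\mathbb C_+$, and $T$ is uniformly bounded there. Lemma A.5, applied with $\nu=0$ to $(\hat P,\hat q)(j\omega_0+\lambda,\tau+tv)$, gives $\mathcal C_+(\omega_0)=\mathcal C_-(\omega_0)$. Thus $\ell_+=\ell_-$.

Systems attaining the two bounds are given in §6.3. ∎

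**Remark 4.6.** If (1.1) has no characteristic roots in $\overline{\mathbb C}_+$ at $\tau$, the theorem says that the strong norm is finite if and only if $\tau\in K$. If the pencil $\lambda E-A_0$ is regular, of any index, then $q(\lambda,0)\not\equiv0$ and $K_0=(\mathbb R_0^+)^m$. In that case $K$ is empty or contains all delays. This is an input-output counterpart of the delay independence of strong stability for difference equations [9].

## 5. Computation of strong H-infinity norms

### 5.1. The asymptotic gain and the cone

Both notions in Definition 4.2 are expressed by quantified polynomial inequalities over the reals. Suppose that the system matrices have rational entries. By the Tarski–Seidenberg theorem, $\gamma$ is then infinite or algebraic, and $\gamma$ and $K$ can be computed exactly in finitely many steps.

When the poles keep away from the imaginary axis, $\gamma$ reduces to a maximum over the torus, whatever the index.

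**Proposition 5.1.** *Let $Z(\tau)=\emptyset$. Suppose that, for every rationally independent $r$ near $\tau$, the norm $\|T(\cdot,r)\|_\infty$ is finite and the zeros of $\hat q(\cdot,r)$ lie in a half plane $\Re\lambda\le-\delta(r)<0$. Then $R_a(z):=\lim_{\lambda\to\infty}R(\lambda,z)$ exists uniformly on $\mathbb T^m$. The strong norm is finite and continuous at $\tau$, and (1.2) holds with this $R_a$.*

*Proof.* Fix such an $r$, and let $q^{(d)}(z)$ be the coefficient of $\lambda^d$ in $q$. For $\zeta\in\mathbb T^m$, Kronecker's theorem provides $\omega_n\to\infty$ with $e^{-j\omega_nr}\to\zeta$. Then, locally uniformly in $s$,

$$
(j\omega_n)^{-d}q\big(j\omega_n+s,e^{-(j\omega_n+s)r}\big)\to q^{(d)}(\zeta e^{-sr}).
$$

The limit is not identically zero, because its exponents are distinct. By Hurwitz's theorem it has no zeros with $\Re s\ge0$. In particular, $q^{(d)}\neq0$ on $\mathbb T^m$.

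If $P$ had degree larger than $d$ in $\lambda$, we could choose $\zeta$ where its leading coefficient is nonzero, and $T(j\omega_n,r)$ would be unbounded. So the uniform limit $R_a$ exists, and $\gamma=\max_{\mathbb T^m}\|R_a\|<\infty$.

Let $r\in K_\alpha$. By Lemma A.3, $\deg q_\alpha=d$. Hence $z^{-\alpha}q^{(d)}(z)$ is bounded away from zero on $\{\zeta e^{-xr}:\zeta\in\mathbb T^m,\ x\ge0\}$. On this set it is the uniform limit of $(j\omega)^{-d}z^{-\alpha}q(j\omega,z)$ as $|\omega|\to\infty$. By Lemma A.4, $\alpha$ is dominant, so $r\in K$. These $r$ are dense near $\tau$, and $K$ is open and convex. Thus $\tau\in K$, and Theorem 4.5 applies. ∎

Under (H1) and (H2), the systems with nearby delays are exponentially stable and have finite $\mathcal H_\infty$ norms. Block inversion identifies the limit $R_a$ with the function in (1.2). So Proposition 5.1 contains [7, Theorem 4.5].

### 5.2. The local gain at a simple zero

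Let $j\omega_0$ be a simple zero of $\hat q(\cdot,\tau)$, with analytic continuation $\lambda(r)$. Near $(j\omega_0,\tau)$ we can write

$$
T(\lambda,r)=T_0(\lambda,r)+\frac{W(r)}{\lambda-\lambda(r)},
$$

with $T_0$ and $W$ holomorphic.

**Proposition 5.2.** *The gain $\rho(j\omega_0,\tau)$ is finite if and only if there is an $M>0$ such that $\|W(r)\|\le-M\,\Re\lambda(r)$ for all real $r$ near $\tau$ with $W(r)\ne0$. In that case*

$$
\rho(j\omega_0,\tau)=\lim_{\epsilon\to0+}\ \sup_{r\in\mathcal B(\tau,\epsilon)}\ \max_{|\eta|=1}\Big\|T_0(j\omega_0,\tau)+(1+\eta)\frac{W(r)}{2|\Re\lambda(r)|}\Big\|,
$$

*where the fraction is read as zero if $W(r)=0$.*

*Proof.* If $W(r)\ne0$ and $\Re\lambda(r)\ge0$, then $T(\cdot,r)$ is unbounded in $\mathbb C_+$ near $\lambda(r)$. If $\Re\lambda(r)<0$, then $\mathbb C_+$ is parametrized by

$$
\lambda=\lambda(r)+\frac{2|\Re\lambda(r)|}{1+\eta},\qquad|\eta|<1 .
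$$

For fixed $\eta$, this point tends to $j\omega_0$ as $r\to\tau$. Both assertions follow by substitution, since $T_0$ is continuous and the norm is convex. ∎

## 6. Examples

### 6.1. A proper cone

In Example 2.1 we have $P=z_1$, $q=z_1-z_2/2$ and $\gamma=2$. The exponent $(1,0)$ is dominant, so $K=\{0<\tau_1<\tau_2\}$. On $K$,

$$
T=\big(1-\tfrac12e^{-\lambda(\tau_2-\tau_1)}\big)^{-1}.
$$

The strong norm equals $2$ on $K$ and is infinite elsewhere, including at $\tau_1=\tau_2$.

### 6.2. Failure of formula (1.2) for almost all delays

In Example 2.2, let $b(\lambda)=\lambda^2+2\lambda+2$ and $h=\lambda^2/b$. Then

$$
R=\frac1{b^2\,\big(1-h\,(z_1+z_2)/2\big)} .
$$

Since $|b(j\omega)|^2=\omega^4+4$, the maximum principle gives $|h|<1$ on $\overline{\mathbb C}_+$. So $Z(\tau)=\emptyset$ for all $\tau$, and the exponent $0$ is dominant. Moreover, with $b=b(j\omega)$,

$$
g(\omega)=\frac1{|b|(|b|-\omega^2)}=\frac{|b|+\omega^2}{4|b|}<\frac12,\qquad \gamma=\frac12 .
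$$

By Theorem 4.5, **the strong norm equals $1/2$ for all delays.** As $R_a=0$, formula (1.2) would give $\|T(\cdot,\tau)\|_\infty$. We show that this is smaller than $1/2$ for almost all $\tau$.

Suppose that $|T(j\omega,\tau)|\ge1/\omega$, and put $a_i=h(j\omega)e^{-j\omega\tau_i}$. Then $|1-(a_1+a_2)/2|\le\omega^{-3}$. Since $|a_i|\le1$,

$$
|1-a_i|^2\le2\Re(1-a_i)\le4\omega^{-3},\qquad i=1,2 .
$$

Fix $\tau_1$. The derivative of $\arg a_1$ with respect to $\omega$ tends to $-\tau_1$. For large $\omega$, the inequality for $i=1$ therefore places $\omega$ within $O(k^{-3/2})$ of one of the points $\omega_k\sim2\pi k/\tau_1$ at which $a_1>0$. For $\tau_2$ in a bounded interval, the inequality for $i=2$ then gives

$$
|1-h(j\omega_k)e^{-j\omega_k\tau_2}|=O(k^{-3/2}).
$$

This confines $\tau_2$ to a set of measure $O(k^{-3/2})$. By the Borel–Cantelli lemma and Fubini's theorem, for almost all $\tau$ we have $|T(j\omega,\tau)|<1/\omega$ for all large $\omega$. For these $\tau$ the $\mathcal H_\infty$ norm is attained at a finite frequency, and so it is less than $1/2$. Under (H1) and (H2), in contrast, the two norms agree at all rationally independent delays [7, 1].

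The same estimate and the Phragmén–Lindelöf principle show that $(\lambda+1)T$ has a finite $\mathcal H_\infty$ norm for almost all delays. Its asymptotic gain is infinite, so its strong norm is infinite for all delays.

### 6.3. Sharpness of the exceptional sets

In Example 2.3 we have $\gamma=0$. Put $\delta_i=\tau_i-1$, and let $|\delta_i|\le0.1$. From $f_i=\int_0^{\tau_i}e^{-\lambda s}ds-1$ we obtain, on $\overline{\mathbb C}_+$,

$$
|f_i-\delta_i|\le\tfrac12\tau_i^2|\lambda|,\qquad|f_i+\delta_i|\le2.2,\qquad\text{hence}\quad|f_i^2-\delta_i^2|\le2|\lambda| .
$$

Let $D=\big|20\lambda+\|\delta\|^2\big|$, so that $D\ge\max(20|\lambda|,\|\delta\|^2)$. The denominator of $T$ has modulus at least $D-4|\lambda|\ge4D/5$. The numerator has modulus at most $\delta_1^2+2|\lambda|$. For $\delta\ne0$ we also have $T(0,\tau)=\delta_1^2/\|\delta\|^2$. Thus

$$
\frac{\delta_1^2}{\|\delta\|^2}\le\|T(\cdot,\tau)\|_\infty\le\frac54\,\frac{\delta_1^2}{\|\delta\|^2}+\frac18, \tag{6.1}
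$$

where the fraction is read as zero at $\delta=0$.

The strong norm is therefore finite near $(1,1)$. It is at least $1$ at $(1,1)$, and at most $1/8$ at the nearby points $(1,\tau_2)$ with $\tau_2\ne1$. Multiplying $T$ by $e^{-\lambda(\tau_3+\dots+\tau_m)}$ gives a discontinuity set of dimension $m-2$.

If $f_2$ is deleted from $T$, then (6.1) holds with $\delta=\delta_1$. At $\tau_1=1$ the right-hand side of (4.7) is at most $1/8$, while the strong norm is finite and at least $1$. After multiplication by $e^{-\lambda(\tau_2+\dots+\tau_m)}$, formula (4.7) fails on the set $\tau_1=1$, which has dimension $m-1$.

## 7. Conclusions

We analyzed the strong $\mathcal H_\infty$ norm of (1.1) under regularity alone, with the following results.

1. The worst-case gain at high frequencies equals $\gamma$ on a single convex cone of delays, and is infinite outside it.
2. On that cone the strong norm is given by the three-term formula (4.6). At delays in the cone where the reduced denominator has no zeros in the closed right half plane, two terms suffice and the norm is finite and continuous.
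3. Where the strong norm is finite, the two-term formula can fail only in codimension one, and continuity only in codimension two. Both bounds are sharp.

These results concern the transfer function. They make no assertion about internal stability, or about continuity with respect to the system matrices.

## Appendix A. Some technical lemmas

The first lemma is a special case of the Bernstein–Siciak cross theorem [16]. Related extension arguments are used for microhyperbolic functions [10, §8.7].

**Lemma A.1.** *Let $F$ be entire on $\mathbb C^2$, without zeros on*

$$
\{|t|<1,\ p\in[-1,1]\}\cup\{|t|\le\tfrac12,\ |p|\le1\}.
$$

*Then $F(t,jy)\ne0$ for $0<y<1$ and $|t|<1-y$.*

*Proof.* Expand $1/F=\sum_kc_k(p)t^k$. The $c_k$ are holomorphic near the closed unit disc. For each $\theta\in(0,1)$, Cauchy's estimates give an $M$ such that $|c_k|\le M2^k$ on that disc and $|c_k|\le M\theta^{-k}$ on $[-1,1]$.

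In the upper half disc, the harmonic measure of the semicircle at $jy$ is $\mu=\frac4\pi\arctan y$. The two-constants theorem gives

$$
|c_k(jy)|\le M\,2^{k\mu}\,\theta^{-k(1-\mu)} .
$$

Letting $\theta\to1$, we see that $\sum_kc_k(jy)t^k$ has radius of convergence at least $2^{-\mu}\ge1-\mu\log2\ge1-y$. Its product with $F(t,jy)$ equals one throughout the disc of convergence. ∎

**Lemma A.2.** *Let $\hat q(\cdot,\tau)\not\equiv0$ and $\hat q(\lambda_0,\tau)=0$ with $\lambda_0\in\mathbb C_+$. Then $\rho(\lambda_0,\tau)=\infty$.*

*Proof.* Suppose not. Choose a small circle $\Gamma$ around $\lambda_0$ on which $\hat q(\cdot,r)\ne0$ for complex $r$ near $\tau$, and inside which $T(\cdot,r)$ is bounded for real $r$ near $\tau$. The function

$$
\Phi(\lambda,r)=\frac1{2\pi j}\oint_\Gamma\frac{T(\mu,r)}{\mu-\lambda}\,d\mu
$$

is holomorphic near $(\lambda_0,\tau)$. It satisfies $\hat P=\hat q\,\Phi$ for real $r$, and hence for complex $r$.

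Since $\lambda_0\ne0$, the map $(\lambda,r)\mapsto(\lambda,e^{-\lambda r})$ is locally biholomorphic. So $\mathcal V$ contains a nonempty open part of the hypersurface $q=0$. This contradicts (3.1). ∎

The next lemma is essentially Pontryagin's theorem on quasipolynomials without a principal term, see [2].

**Lemma A.3.** *Let $r\in K_\alpha$ be rationally independent. Suppose that, on some $\mathbb C_+^\Omega$, the function $\hat q(\cdot,r)$ has no zeros and $T(\cdot,r)$ is bounded. Then $q_\alpha\not\equiv0$ and $\deg q_\alpha=d$.*

*Proof.* If $q_\alpha\equiv0$, then $P_\alpha\not\equiv0$, and $T(\lambda,r)$ grows exponentially as $\lambda\to+\infty$. So $q_\alpha\not\equiv0$.

For $\beta\ne\alpha$ with $q_\beta\not\equiv0$, put $h_\beta=\langle\beta-\alpha,r\rangle>0$, and write $q_\beta/q_\alpha\sim c_\beta\lambda^{n_\beta}$ at infinity. If $\deg q_\alpha<d$, then $c:=\max_\beta n_\beta/h_\beta>0$. Choose $\omega_n\to\infty$ with $e^{-j\omega_nr}\to(1,\dots,1)$, and let $\lambda=j\omega_n+c\log\omega_n+s$. Locally uniformly in $s$,

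$$
\frac{q(\lambda,e^{-\lambda r})}{q_\alpha(\lambda)e^{-\lambda\langle\alpha,r\rangle}}\ \to\ 1+\sum_{\beta:\ n_\beta=ch_\beta}c_\beta j^{n_\beta}e^{-sh_\beta}.
$$

The limit is an exponential sum with at least two distinct exponents, so it has a zero by Hadamard's factorization theorem. By Hurwitz's theorem, $\hat q(\cdot,r)$ has zeros with arbitrarily large real part, a contradiction. ∎

**Lemma A.4.** *Let $u\in K_\alpha$ and $q_\alpha(j\omega)\ne0$. If $q(j\omega,\zeta e^{-xu})\ne0$ for all $\zeta\in\mathbb T^m$ and $x>0$, then $q(j\omega,\cdot)$ has no zeros in $D_\alpha$.*

*Proof.* Let

$$
\mathcal W=\{v\in\mathbb R^m:\ q(j\omega,\zeta e^{-v})\ne0\text{ for all }\zeta\in\mathbb T^m\}.
$$

Up to sign, this is the complement of the amoeba of a polynomial, so its connected components are convex [5, Chapter 6, §1].

For large $X$ we have $Xu+K_\alpha\subset\mathcal W$, because there the term with exponent $\alpha$ exceeds the sum of the others in modulus. This set meets the ray $\{xu:x>0\}\subset\mathcal W$, so both lie in one component. For $v\in K_\alpha$ and small $\theta>0$, the vector $v'=\big(v-(1-\theta)\theta u-\theta Xu\big)/\theta$ belongs to $K_\alpha$. Hence

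$$
v=(1-\theta)(\theta u)+\theta(Xu+v')\in\mathcal W. \qquad ∎
$$

The last lemma is close in spirit to the local theory of bounded rational functions of two variables in [3]. Its first step is a classical argument for hyperbolic polynomials, compare [10, §8.7].

**Lemma A.5.** *Let a matrix function $F(\lambda,t)$ and a scalar function $f(\lambda,t)$ be holomorphic near $(0,0)$, with $f(\cdot,0)\not\equiv0$. Suppose that, for some $\nu\in\{0,1\}$ and $M>0$, near the origin*

$$
f\ne0\ \text{ and }\ \|F\|\le M|f|\qquad\text{whenever }t\in\mathbb R\setminus\{0\}\text{ and }t^\nu\,\Re\lambda>0. \tag{A.1}
$$

*Let $\mathcal C_\pm$ be the set of limit points of $(F/f)(j\omega,t)$ as $\omega\to0$ and $t\to0\pm$, along points with $f\ne0$. Then $\mathcal C_+=\mathcal C_-$.*

*Proof.* Cancel all factors common to $f$ and the entries of $F$ in the ring of convergent power series. This preserves (A.1). It also preserves $\mathcal C_\pm$, because $f(\cdot,t)$ has isolated zeros for small $t$. There are now no common zeros near the origin, except possibly the origin itself. By the analytic Nullstellensatz, the ideal generated by $f$ and the entries of $F$ contains a power $t^n$.

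We use induction on $n$, over all pairs that satisfy the hypotheses and whose ideal contains $t^n$. If $f(0,0)\ne0$, there is nothing to prove. Otherwise $F(0,0)=0$ by (A.1), so that $n\ge1$. Write $f=\sum f_{ab}\lambda^at^b$ and $F=\sum F_{ab}\lambda^at^b$, and let $N\ge1$ be the order of $f(\cdot,0)$ at zero.

*Step 1: $f$ and $F$ have no terms of total degree less than $N$.* Suppose that $f$ has such a term. Then

$$
c=\min\{b/(N-a):\ a<N,\ f_{ab}\ne0\}
$$

lies in $(0,1)$. Write $c=k/l$ in lowest terms, so that $l\ge2$. As $\epsilon\to0+$, locally uniformly in $\mu$,

$$
\epsilon^{-cN}f(\epsilon^c\mu,\pm\epsilon)\to\mu^N\psi\big((\pm1)^k\mu^{-l}\big),\qquad\psi(s)=\sum_{0\le i\le N/l} f_{N-li,\,ki}\,s^i .
$$

The polynomial $\psi$ is nonconstant and $\psi(0)\neq0$, so it has a root $s_0\ne0$. By (A.1) and Hurwitz's theorem, for each sign the $l$ solutions of $\mu^l=(\pm1)^k/s_0$ lie in one closed half plane bounded by the imaginary axis. Their sum is zero, so they are all imaginary. This forces $l=2$ and $k=1$. Then both $1/s_0$ and $-1/s_0$ are negative, which is impossible.

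By (A.1) it follows that $F(\epsilon\lambda,\epsilon t)=O(\epsilon^N)$ for $\Re\lambda>0$ and $t>0$. The homogeneous parts of $F$ of degree less than $N$ vanish at all these points, and hence identically.

*Step 2: blowing up the origin.* By Step 1, the functions

$$
f_1(\mu,t)=t^{-N}f(t\mu,t),\qquad F_1(\mu,t)=t^{-N}F(t\mu,t)
$$

are holomorphic near $\mathbb C\times\{0\}$, and $f_1(\cdot,0)$ is a polynomial of degree $N$. Centered at any point $(j\varphi,0)$ with $\varphi\in\mathbb R$, they satisfy (A.1) with $1-\nu$ in place of $\nu$. Substituting $\lambda=t\mu$ in the representation of $t^n$ shows that $n\ge N$, and that their ideal contains $t^{n-N}$. By induction, their two sets of limit points $\mathcal C_\pm^\varphi$ coincide.

Consider a sequence with $\omega_i\to0$ and $t_i\to0\pm$. Along a subsequence, either $\omega_i/t_i\to\varphi\in\mathbb R$ or $|\omega_i/t_i|\to\infty$. In the first case $(F/f)(j\omega_i,t_i)=(F_1/f_1)(j\omega_i/t_i,t_i)$ has its limit points in $\mathcal C^\varphi_\pm$. In the second case $F/f\to F_{N0}/f_{N0}$ by Step 1. Conversely, each of these values is obtained from such a sequence. Therefore

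$$
\mathcal C_\pm=\{F_{N0}/f_{N0}\}\cup\bigcup_{\varphi\in\mathbb R}\mathcal C_\pm^\varphi ,
$$

and the right-hand side does not depend on the sign. ∎
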